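\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.3cm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Stability in Gaussian Width of Multi-Task Kernel Regression Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Regularized regression with a bounded operator-valued kernel and a convex Lipschitz loss is uniformly stable, with a constant $\beta$ of order $1/(\lambda m)$. This bounds the diameter of the set of solutions obtained by changing the weights of the examples. We prove that the Gaussian width of this set obeys the same bound, up to an absolute constant. No smoothness, trace condition or logarithmic factor is involved. As a consequence, choosing the weights in $[1-\rho,1]$ after seeing the data changes the generalization gap by $O(\beta\sqrt{\rho m})$, where uniform stability gives $O(\beta\rho m)$. This rate is optimal up to a factor $\ln^{1/4}(e/\rho)$. We deduce dimension-free generalization bounds for all stationary points of nonconvex robust regression objectives, for which uniform stability and uniform convergence can both fail.
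\end{abstract}

\section{Introduction}

Operator-valued kernels~\cite{MP05} make it possible to learn functions with values in a Hilbert space, as is needed for functional responses and structured outputs. When the operators $K(x,x)$ have bounded trace, generalization can be studied through the capacity of the hypothesis space~\cite{CDV07,Maurer16}. The identity and multiplication kernels used in practice have infinite trace, and then uniform convergence can fail on the unit ball~\cite{SSSS10}.

Audiffren and Kadri~\cite{AK13} avoided this difficulty by extending the stability analysis of Bousquet and Elisseeff~\cite{BE02}. Suppose that $\|K(x,x)\|_{op}\le\kappa^2$ and that the loss is convex and $C$-Lipschitz. Their main theorem says that regularized risk minimization on $m$ examples is uniformly stable with
\begin{equation}\label{beta}
\beta=\frac{C^2\kappa^2}{2m\lambda}.
\end{equation}
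For a loss bounded by $M$, the generalization gap is then at most
\begin{equation}\label{old}
2\beta+(4m\beta+M)\sqrt{\frac{\ln(1/\delta)}{2m}}
\end{equation}
with probability $1-\delta$. This result has been applied to functional regression~\cite{Kadri16} and to convex robust losses~\cite{Laforgue20}. The passage from stability to generalization was later sharpened by Feldman and Vondr\'ak~\cite{FV19} and by Bousquet, Klochkov and Zhivotovskiy~\cite{BKZ20}. Recently, Nguyen-Cung and Nguyen~\cite{NN26a} reached the order
\begin{equation}\label{best}
\beta\ln(e/\delta)+M\sqrt{\frac{\ln(e/\delta)}{m}},
\end{equation}
which cannot be improved from uniform stability alone~\cite{NN26b}.

These bounds concern a single convex problem. Many procedures instead choose weights for the examples by looking at the data. This is explicit in outlier removal, and implicit in the minimization of a nonconvex robust loss. If the weights may vary in $[1-\rho,1]$, uniform stability adds a term of order $\beta\rho m$ to~\eqref{best}, and this term does not decrease with $m$. The closest general theory is that of data-dependent hypothesis sets, due to Foster et al.~\cite{Foster19}. Its bounds based on the diameter contain the same term. Its bounds based on Rademacher complexity require an estimate of the size of the set of all reweighted solutions. We know of no such estimate under the assumptions of~\cite{AK13}.

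In this paper we obtain this estimate by strengthening the stability theorem itself. Our contributions are the following: \textbf{1)} we show that the bound of~\cite{AK13} holds, up to an absolute constant, for the Gaussian width of the set of reweighted solutions and not only for its diameter; \textbf{2)} we deduce that, simultaneously for all weights in $[1-\rho,1]$, the generalization gap is at most of order
$$
\beta\ln(e/\delta)+\bigl(\sqrt\rho\,m\beta+M\bigr)\sqrt{\frac{\ln(e/\delta)}{m}},
$$
which is~\eqref{best} when $\rho=0$, and which for $\rho=1$ gives the order~\eqref{old} for all $2^m$ subsamples at once; \textbf{3)} we replace convexity of the loss by the requirement that it be a nondecreasing Lipschitz function of a convex loss, and we cover all stationary points; \textbf{4)} we give lower bounds showing that the exponent of $\rho$ is optimal, and that the term $\beta\sqrt m$ of~\eqref{old}, which is superfluous for convex losses, is necessary for this larger class.

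Section~\ref{sec:not} contains the setting and the results that we quote. The two main theorems are proved in Section~\ref{sec:stab} and applied to specific algorithms in Section~\ref{sec:alg}. The lower bounds are in Section~\ref{sec:ex}, and Section~\ref{sec:conc} lists what remains open.

\section{Notations, Background and Assumptions}\label{sec:not}

Let $\x$ be a Polish space and $\y$ a real separable Hilbert space. Let $\h\subset\y^\x$ be a separable reproducing kernel Hilbert space with operator-valued kernel $K$, so that $\la f(x),y\ra_\y=\la f,K(\cdot,x)y\ra_\h$. Norms and inner products without a subscript are those of $\h$, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable. We write $z=(x,y)$. The training set $Z=(z_1,\dots,z_m)$ consists of independent examples with law $P$. Losses and selections of minimizers are assumed measurable. The symbols $\alpha_1,\alpha_2,\dots$ denote positive absolute constants.

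\begin{hypothesis}\label{hK}
There is $\kappa>0$ such that $\|K(x,x)\|_{op}\le\kappa^2$ for all $x\in\x$.
\end{hypothesis}

\begin{hypothesis}\label{hc}
The training loss $c(f,z)\in\R$ is convex in $f$, and for some $C>0$ it satisfies $|c(f,z)-c(f',z)|\le C\|f(x)-f'(x)\|_\y$.
\end{hypothesis}

Since $\|K(\cdot,x)y\|^2=\la K(x,x)y,y\ra_\y$, the reproducing property gives $\|f(x)\|_\y\le\kappa\|f\|$. Hence $c(\cdot,z)$ is $C\kappa$-Lipschitz on $\h$.

Fix $m\ge1$ and $\lambda>0$, and define $\beta$ by~\eqref{beta}. For any number $n$ of examples and any weights $a\in[0,\infty)^n$, set
\begin{equation}\label{fa}
f_a=\argmin_{f\in\h}\ \frac1m\sum_{i=1}^n a_i\,c(f,z_i)+\lambda\|f\|^2 .
\end{equation}
The objective is continuous and strongly convex, so $f_a$ exists and is unique. When the examples are those of $Z$ we write $f_{Z,a}$, and we write $f_Z$ when all weights equal $1$. As in~\cite{BE02}, the factor $1/m$ is kept when an example is removed.

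\begin{definition}
A \emph{box} is a set $B=\prod_{i=1}^n[s_i,s_i+p_i]$ with $s_i,p_i\ge0$. We put $|B|=\sum_ip_i$ and $F_B=\{f_a:a\in B\}$. The \emph{Gaussian width} of a set $F\subset\h$ is
$$
\W(F)=\sup_{F_0\subset F\text{ finite}}\ \E\max_{f\in F_0}\la g,f\ra,
$$
where $g$ is a standard Gaussian vector in any finite-dimensional subspace containing $F_0$.
\end{definition}

The first two hypotheses suffice for the stability theorem. For generalization, we allow performance to be measured with a second loss $\ell$, which need not be convex. The setting of~\cite{AK13} is $\ell=c$.

\begin{hypothesis}\label{hl}
We have $|\ell(f,z)-\ell(f',z)|\le C\|f(x)-f'(x)\|_\y$. Moreover, $0\le\ell(f_Z,z)\le M$ for all $Z$ and $z$.
\end{hypothesis}

The risk, the empirical risk and the generalization gap are
$$
R(f)=\int\ell(f,z)\,dP(z),\quad R_{emp}(f,Z)=\frac1m\sum_{i=1}^m\ell(f,z_i),\quad G(f)=R(f)-R_{emp}(f,Z).
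$$

We quote two probabilistic results. Neither is used in the proof of Theorem~\ref{thm:width}. The first is Talagrand's comparison theorem~\cite{Tal87}; this form follows by integrating the tail bound given by~\cite[Theorems 8.5.5 and 8.6.1]{Ver18}.

\begin{lemma}\label{lem:tal}
Let $F\subset\h$ be compact. Let $(X_f)_{f\in F}$ have continuous paths and satisfy $\P(|X_f-X_{f'}|>t)\le2\exp(-t^2/(2L^2\|f-f'\|^2))$ for all $t>0$ and $f\ne f'$. Then, for $p\ge1$,
$$
\Bigl\|\sup_{f,f'\in F}|X_f-X_{f'}|\Bigr\|_{L^p}\le\alpha_1L\bigl(\W(F)+\sqrt p\,\diam F\bigr).
$$
\end{lemma}

The second is Corollary 1 of~\cite{NN26a}.

\begin{lemma}\label{lem:nn}
Suppose that the loss of the output of a deterministic algorithm lies in $[0,M]$, and changes by at most $\gamma$ at every test point when one training example is replaced. Then, for $p\ge2$, its generalization gap has $L^p$ norm at most $33p\gamma+M\sqrt{2p/m}$.
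\end{lemma}

We also need an elementary quantization estimate. Here $H$ denotes Shannon entropy, with natural logarithms.

\begin{lemma}\label{lem:q}
Let $X$ be a real random variable with finite range and variance $\sigma^2>0$. Let $Q$ be the integer nearest to $(X-\E X)/\sigma$, with ties rounded up. Then $Q$ is not constant, and $H(Q)\le3\sigma^{-2}\Var(\E[X\mid Q])$.
\end{lemma}
\bpf
Given $Q$, the variable $X$ lies in an interval of length $\sigma$. Hence $\Var(X\mid Q)\le\sigma^2/4$ and $\Var(\E[X\mid Q])\ge3\sigma^2/4$. Also $\E|Q|\le3/2$. Gibbs' inequality, applied with the distribution $2^{-|k|}/3$ on the integers, gives $H(Q)\le\ln3+\frac32\ln2\le9/4$.
\epf

\section{Stability in Width of Multi-Task Kernel Regression}\label{sec:stab}

We now state the main result.

\begin{theorem}\label{thm:width}
Under Hypotheses~\ref{hK} and~\ref{hc}, for all examples $z_1,\dots,z_n$ and every box $B$,
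$$
\diam F_B\le\frac{C\kappa}{2m\lambda}\,|B|\qquad\text{and}\qquad \W(F_B)\le170\,\frac{C\kappa}{2m\lambda}\,|B| .
$$
\end{theorem}

The first inequality is the classical one. When one side of $B$ is $[0,1]$ and the others are $\{1\}$, multiplying it by $C\kappa$ gives the stability constant~\eqref{beta}. The second inequality is the new one. It implies the first up to a constant, since $\diam F\le\sqrt{2\pi}\,\W(F)$ for every set $F$. Conversely, a map on $[0,1]^n$ satisfying the first inequality for all boxes can violate the second by a factor of order $\sqrt n$ (Example~\ref{ex:width}).

The proof bounds the width by chaining along conditional means. This step follows the information-theoretic approach to chaining~\cite{AAV18,ZTL22}; see also~\cite{Zadik26,IESG26}. The partitions are built by an energy increment argument in the manner of~\cite{FK99}, and are related to the low-entropy decompositions of~\cite{Eldan20,EM22}. Steps 4 and 5 use convexity to show that the contributions of all scales have a bounded sum.

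\medskip
\bpf
\emph{Step 1: normalization.} We may assume $|B|>0$. For each $a\in B$, optimality in~\eqref{fa} gives subgradients $\xi_i\in\partial c(f_a,z_i)$ with $2m\lambda f_a+\sum_ia_i\xi_i=0$. Write $a_i=s_i+p_ib_i$ with $b_i\in[0,1]$, and put
$$
\mu_i=\frac{p_i}{|B|},\qquad w=\frac{2m\lambda}{C\kappa|B|}f_a,\qquad u_i=\frac{\xi_i}{C\kappa},\qquad u_0=\frac1{|B|}\sum_{i=1}^ns_iu_i .
$$
Indices with $p_i=0$ now matter only through $u_0$. We discard them and keep the letter $n$ for the number of remaining indices. Then $\mu_i>0$, $\sum_i\mu_i=1$, $\|u_i\|\le1$ for $i\ge1$, and
\begin{equation}\label{opt}
w=-u_0-\sum_{i=1}^n\mu_ib_iu_i .
\end{equation}
If primes refer to another point of $B$, monotonicity of subgradients gives
\begin{equation}\label{mono}
\la u_i-u_i',w-w'\ra\ge0,\qquad i=0,1,\dots,n.
\end{equation}
By~\eqref{opt} and~\eqref{mono}, $\|w-w'\|^2\le-\sum_i\mu_i(b_i-b_i')\la u_i',w-w'\ra$. Hence
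$$
\|w-w'\|\le\sum_i\mu_i|b_i-b_i'|\le1 .
$$
This proves the diameter bound, and shows that $w$ is continuous in $b$.

By continuity, it suffices to bound the width when $b$ ranges over a finite set $\Omega\subset(0,1]^n$. We work in a finite-dimensional subspace containing all the corresponding vectors $w$ and $u_i$. Let $g$ be standard Gaussian in this subspace. Choose the point of $\Omega$ that maximizes $\la g,w\ra$, breaking ties in a fixed order, and remove from $\Omega$ the points chosen with probability zero. Now $b$, $w$ and the $u_i$ are random variables, and we must prove that $\E\la g,w\ra\le170$.

\medskip\noindent
\emph{Step 2: partitions.} We construct partitions $\mathcal P^0=\{\Omega\},\mathcal P^1,\dots$, each obtained by splitting one cell of the previous one. Once $\mathcal P^k$ is known, let $b^k$ and $w^k$ be the conditional means of $b$ and $w$ given $\mathcal P^k$. Define
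$$
\theta_i^k=\max_{j\le k}\,(b_i^j)^{-1/2},\qquad N_k(x)^2=\sum_i\mu_i\theta_i^kx_i^2\quad(x\in\R^n),\qquad \mathcal E^k=\E\,N_k(b^k)^2 .
$$
The norm $N_k$ is constant on each cell of $\mathcal P^k$ and is nondecreasing in $k$.

For $t\ge1$, conditioning at the first $j$ with $b_i^j<t^{-2}$ shows that $\E[b_i\mathbf 1\{\theta_i^k>t\}]\le t^{-2}$. Therefore
\begin{equation}\label{theta}
\E[\theta_i^kb_i]\le1+\int_1^\infty t^{-2}\,dt=2 .
\end{equation}
Since $(b_i^k)^2\le b_i^k$, this gives $\mathcal E^k\le2$. For $k'\ge k$, orthogonality of martingale increments gives
\begin{equation}\label{energy}
\mathcal E^{k'}\ge\E\,N_k(b^{k'})^2=\mathcal E^k+\E\,N_k(b^{k'}-b^k)^2 .
\end{equation}

The splits are made in stages $l=1,2,\dots$ During stage $l$, we look for a cell $A$ of the current partition $\mathcal P^k$ and a variable $X$ of one of the following kinds:
\begin{enumerate}
\item[(i)] $X=\la v,w\ra$, where $\|v\|=1$ and $\Var(X\mid A)>16^{-l}$;
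\item[(ii)] $X=\varphi(b)$, where $\varphi$ is a linear form of norm at most $1$ for the norm $N_k$ of the cell $A$, and $\Var(X\mid A)>4^{-l}$.
\end{enumerate}
If we find one, we split $A$ according to the variable $Q$ of Lemma~\ref{lem:q}, applied conditionally on $A$. Otherwise the stage ends. Every split is proper and $\Omega$ is finite, so there are finitely many splits in all.

Let $k(l)$ be the index at the end of stage $l$, with $k(0)=0$. Let $\E_l$ be conditional expectation given $\mathcal P^{k(l)}$, and let $H_l$ be the entropy of this partition. We abbreviate
$$
\bar w_l=\E_lw,\qquad \bar b_l=\E_lb,\qquad \theta_{l,i}=\theta_i^{k(l)},\qquad |x|_l=N_{k(l)}(x).
$$
The final partition admits no split at any late stage, so $\bar w_l=w$ and $\bar b_l=b$ for all large $l$. For $l\ge1$, define $r_l,d_l\ge0$ and the finite number $S$ by
$$
r_l^2=\E\|\bar w_l-\bar w_{l-1}\|^2,\qquad d_l^2=\mathcal E^{k(l)}-\mathcal E^{k(l-1)},\qquad S=\sum_{l\ge1}4^lr_l^2 .
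$$
Note that $\sum_ld_l^2\le2$.

A split of $A$ increases the entropy by $\P(A)$ times the entropy of $Q$ on $A$. By Lemma~\ref{lem:q}, this is at most $3\cdot16^l\,\E\|w^{k+1}-w^k\|^2$ in case (i). In case (ii) it is at most $3\cdot4^l(\mathcal E^{k+1}-\mathcal E^k)$, by~\eqref{energy}. Summing over the stage,
\begin{equation}\label{entropy}
H_l-H_{l-1}\le3\,(16^lr_l^2+4^ld_l^2).
\end{equation}

\medskip\noindent
\emph{Step 3: chaining.} Let $A$ be an event of positive probability and $x=\E[g\mid A]$. By Jensen's inequality, $e^{\|x\|^2}\le\E[e^{\la x,g\ra}\mid A]\le e^{\|x\|^2/2}/\P(A)$. Averaging over cells gives $\E\|\E_lg\|^2\le2H_l$. Moreover, by~\eqref{entropy},
$$
\sum_{l\ge1}4^{-l}H_l=\frac43\sum_{l\ge1}4^{-l}(H_l-H_{l-1})\le4(S+2).
$$
Since $\bar w_0$ is deterministic, the Cauchy--Schwarz inequality yields
\begin{equation}\label{chain}
\E\la g,w\ra=\sum_{l\ge1}\E\la\E_lg,\bar w_l-\bar w_{l-1}\ra\le\sum_{l\ge1}\sqrt{2H_l}\,r_l\le\sqrt{8S(S+2)} .
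\end{equation}
It remains to bound $S$.

\medskip\noindent
\emph{Step 4: linearization on a cell.} Fix $l\ge1$ and define
$$
\bar u_{l,i}=\frac{\E_l[b_iu_i]}{\bar b_{l,i}},\qquad U_lx=\sum_i\mu_ix_i\bar u_{l,i},\qquad \Sigma_l=\sum_i\mu_i\theta_{l,i}\,\E_l[b_i\,u_i\otimes u_i].
$$
On a given cell, average~\eqref{mono} over two independent points, each drawn with density $b_i/\bar b_{l,i}$ with respect to the conditional law. This gives $\E_l[b_i\la u_i-\bar u_{l,i},w\ra]\ge0$. As $\E_l[b_i(u_i-\bar u_{l,i})]=0$, we get
$$
\E_l[b_i\la u_i,w-\bar w_l\ra]\ge\E_l[b_i\la\bar u_{l,i},w-\bar w_l\ra]=\E_l[(b_i-\bar b_{l,i})\la\bar u_{l,i},w-\bar w_l\ra].
$$
The same argument with density $1$ gives $\E_l\la u_0,w-\bar w_l\ra\ge0$. Taking the inner product of~\eqref{opt} with $w-\bar w_l$, we obtain
\begin{equation}\label{lin}
\E_l\|w-\bar w_l\|^2\le-\E_l\la U_l(b-\bar b_l),w-\bar w_l\ra .
\end{equation}

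By definition, $\theta_{l,i}^{-1}\le\theta_{l,i}\bar b_{l,i}$. By Jensen's inequality, $\bar b_{l,i}\la\bar u_{l,i},v\ra^2\le\E_l[b_i\la u_i,v\ra^2]$. Hence, for all $x$ and $v$,
\begin{equation}\label{dom}
\la U_lx,v\ra^2\le|x|_l^2\sum_i\mu_i\theta_{l,i}^{-1}\la\bar u_{l,i},v\ra^2\le|x|_l^2\,\la\Sigma_lv,v\ra .
\end{equation}

On each cell, expand the right side of~\eqref{lin} in an orthonormal eigenbasis of $\Sigma_l$. Consider first an eigenvector $v$ with eigenvalue $\sigma>4^{-l}$. Since stage $l$ has ended, $\la w,v\ra$ has conditional variance at most $16^{-l}$. For the same reason, and by~\eqref{dom}, $\la U_lb,v\ra$ has conditional variance at most $4^{-l}\sigma$. These eigenvectors therefore contribute at most $4^{-l}T_l$ in total, where
$$
T_l=\sum_{\sigma>4^{-l}}2^{-l}\sqrt\sigma
$$
and the eigenvalues of $\Sigma_l$ are counted with multiplicity.

Let $\Pi_l$ be the orthogonal projection onto the span of the other eigenvectors. By~\eqref{dom}, $\|\Pi_lU_lx\|\le2^{-l}|x|_l$. For $j>l$, inequality~\eqref{energy} gives
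$\E|\bar b_j-\bar b_{j-1}|_l^2\le\E|\bar b_j-\bar b_{j-1}|_{j-1}^2\le d_j^2$.
The operator $\Pi_lU_l$ is constant on the cells of stage $l$, so orthogonality of martingale increments gives
\begin{align*}
\bigl|\E\la\Pi_lU_l(b-\bar b_l),w-\bar w_l\ra\bigr|
&=\Bigl|\sum_{j>l}\E\la\Pi_lU_l(\bar b_j-\bar b_{j-1}),\bar w_j-\bar w_{j-1}\ra\Bigr|\\
&\le2^{-l}\sum_{j>l}d_jr_j .
\end{align*}
Combining the two parts,
\begin{equation}\label{scale}
4^l\,\E\|w-\bar w_l\|^2\le\E T_l+2^l\sum_{j>l}d_jr_j .
\end{equation}

\medskip\noindent
\emph{Step 5: summation over the scales.} For $t\ge0$ let $\psi_l(t)=(\sqrt t-2^{-l})_+^2$. This function is convex and nondecreasing, and $\psi_l(t)\le\psi_{l+1}(t)\le t$. For $t>4^{-l}$,
$$
\psi_{l+1}(t)-\psi_l(t)=2^{-l-1}\bigl(2\sqrt t-\tfrac32\,2^{-l}\bigr)\ge\tfrac14\,2^{-l}\sqrt t .
$$
Thus $T_l\le4\,(\Tr\psi_{l+1}(\Sigma_l)-\Tr\psi_l(\Sigma_l))$.

The trace of a convex nondecreasing function is convex and nondecreasing on positive semidefinite matrices. Also $\E_l\Sigma_{l+1}\succeq\Sigma_l$, because $\theta_{l+1,i}\ge\theta_{l,i}$. By Jensen's inequality, $\Tr\psi_{l+1}(\Sigma_l)\le\E_l\Tr\psi_{l+1}(\Sigma_{l+1})$. The bounds on $\E T_l$ now telescope, and~\eqref{theta} gives
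$$
\sum_{l\ge1}\E T_l\le4\sup_l\E\Tr\Sigma_l\le8 .
$$
Summing~\eqref{scale} and using $\sum_jd_j^2\le2$, we find
$$
\sum_{l\ge1}4^l\,\E\|w-\bar w_l\|^2\le8+\sum_{j\ge1}2^jd_jr_j\le8+\sqrt{2S}.
$$
The left side equals $\sum_{j\ge1}r_j^2(4^j-4)/3$. The range of $w$ has diameter at most $1$, so $\sum_jr_j^2=\E\|w-\E w\|^2\le1/2$. Hence the left side is at least $(S-2)/3$, and $S\le26+3\sqrt{2S}$. This forces $S\le59$. By~\eqref{chain}, $\E\la g,w\ra\le\sqrt{8\cdot59\cdot61}<170$.
\epf

A bound on the diameter controls how far each loss value can move. A bound on the width shows that these movements largely cancel in the generalization gap, however the weights are chosen.

\begin{theorem}\label{thm:gen}
Assume Hypotheses~\ref{hK}, \ref{hc} and~\ref{hl}. Let $0\le\rho\le1$ and
$$
\Gamma=\sup_{a\in[1-\rho,1]^m}|G(f_{Z,a})-G(f_Z)| .
$$
Then $\|\Gamma\|_{L^p}\le\alpha_2\,\beta\sqrt{\rho mp}$ for all $p\ge1$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$, all $a\in[1-\rho,1]^m$ satisfy
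\begin{equation}\label{new}
|G(f_{Z,a})|\le\alpha_3\left(\beta\ln\frac e\delta+\bigl(\sqrt\rho\,m\beta+M\bigr)\sqrt{\frac{\ln(e/\delta)}m}\right).
\end{equation}
\end{theorem}

The proof symmetrizes a data-dependent class, as in~\cite{Foster19}, but only on a block of about $\rho m$ examples. Reduction to blocks is also a feature of~\cite{FV19}.

\medskip
\bpf
If $\rho m\le1$, the diameter bound gives $\Gamma\le2\beta\rho m\le2\beta\sqrt{\rho m}$. Otherwise let $s=\lceil\rho m\rceil$, so that $s\le\min(m,2\rho m)$. For $J\subset\{1,\dots,m\}$ of size $s$, put
$$
G_J(f)=R(f)-\frac1s\sum_{i\in J}\ell(f,z_i),
$$
and define $\Gamma_J$ like $\Gamma$, with $G_J$ in place of $G$. Since $G$ is the average of the $G_J$, we have $\|\Gamma\|_{L^p}\le\max_J\|\Gamma_J\|_{L^p}$.

Fix $J$ and draw new independent examples $z_i'$, $i\in J$, from $P$. On the resulting $m+s$ examples, consider the box $B$ with side $[1-\rho,1]$ for $z_i$ when $i\notin J$, and side $[0,1]$ for both $z_i$ and $z_i'$ when $i\in J$. Then $|B|\le3s$. The compact set $F_B$ contains every $f_{Z,a}$ with $a\in[1-\rho,1]^m$, as one sees by giving weight zero to the new examples. Write $\Delta_i(f)=\ell(f,z_i')-\ell(f,z_i)$. We obtain
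$$
\Gamma_J\le\E\Bigl[\,\sup_{f,f'\in F_B}\Bigl|\frac1s\sum_{i\in J}\bigl(\Delta_i(f)-\Delta_i(f')\bigr)\Bigr|\ \Big|\ Z\Bigr].
$$
Exchanging $z_i$ and $z_i'$ preserves both the joint law of the examples and the set $F_B$, and changes the sign of $\Delta_i$. Thus, for independent uniform signs $\varepsilon_i$,
$$
\|\Gamma_J\|_{L^p}\le\Bigl\|\sup_{f,f'\in F_B}|X_f-X_{f'}|\Bigr\|_{L^p},\qquad X_f=\frac1s\sum_{i\in J}\varepsilon_i\Delta_i(f).
$$
Conditionally on the examples, Hoeffding's inequality shows that Lemma~\ref{lem:tal} applies with $L=2C\kappa/\sqrt s$. By Theorem~\ref{thm:width},
$$
\|\Gamma_J\|_{L^p}\le\alpha_1\,\frac{2C\kappa}{\sqrt s}\,(170+\sqrt p)\,\frac{3sC\kappa}{2m\lambda}=6\alpha_1(170+\sqrt p)\,\beta\sqrt s .
$$
This proves the first claim.

By the diameter bound, replacing one example changes $\ell(f_Z,z)$ by at most $2\beta$. Lemma~\ref{lem:nn} then gives, for $p\ge2$,
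$$
\Bigl\|\sup_a|G(f_{Z,a})|\Bigr\|_{L^p}\le66p\beta+M\sqrt{2p/m}+\alpha_2\beta\sqrt{\rho mp}.
$$
Markov's inequality with $p=\ln(e^2/\delta)$ yields~\eqref{new}.
\epf

\begin{remark}\label{rem:one}
For $\rho=1$, the term $\beta\ln(e/\delta)$ can be dropped from~\eqref{new} at the cost of a larger constant. If $\ln(e/\delta)\le m$, it is dominated by the next term. Otherwise we use $|G(f_Z)|\le M$ in place of Lemma~\ref{lem:nn}. So a bound of the order~\eqref{old}, proved in~\cite{AK13} for $f_Z$ alone, holds for all weights in $[0,1]^m$ simultaneously.
\end{remark}

\section{Reweighted and Nonconvex Multi-Task Kernel Regression Algorithms}\label{sec:alg}

We now consider algorithms that minimize $R_{reg}(f,Z)=R_{emp}(f,Z)+\lambda\|f\|^2$ for a loss $\ell$ of the following form.

\begin{hypothesis}\label{hphi}
We have $\ell(f,z)=\phi_z(c(f,z))$, where each $\phi_z:\R\to\R$ satisfies $(1-\rho)(t-s)\le\phi_z(t)-\phi_z(s)\le t-s$ for all $s\le t$.
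\end{hypothesis}

The value $\rho=0$ gives the convex losses. The value $\rho=1$ allows every nondecreasing $1$-Lipschitz function $\phi_z$. We call $f$ \emph{stationary} if $0$ belongs to the Clarke subdifferential of $R_{reg}(\cdot,Z)$ at $f$. All local minimizers are stationary. The link with reweighting is the one that underlies iteratively reweighted least squares~\cite{HW77}.

\begin{corollary}\label{cor}
Assume Hypotheses~\ref{hK}--\ref{hphi}. With probability at least $1-\delta$, the right side of~\eqref{new} bounds $|G(f)|$ for every stationary point $f$. Global minimizers exist, and any choice $\hat f$ of one satisfies
\begin{equation}\label{oracle}
\E R(\hat f)\le\inf_{f\in\h}\bigl\{R(f)+\lambda\|f\|^2\bigr\}+2\beta+\alpha_2\beta\sqrt{\rho m}.
\end{equation}
In particular, $\E R(\hat f)\to\inf_\h R$ if $\lambda\to0$ and $\lambda\sqrt m\to\infty$.
\end{corollary}
\bpf
The set $\{t\xi:1-\rho\le t\le1,\ \xi\in\partial c(f,z_i)\}$ is convex and weakly compact. By the chain rule~\cite[Theorem 2.3.9]{Clarke83}, it contains the Clarke subdifferential of $\ell(\cdot,z_i)$ at $f$. The Clarke subdifferential of a sum is contained in the sum of the subdifferentials~\cite[Proposition 2.3.3]{Clarke83}. Hence a stationary point satisfies
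$$
0\in\frac1m\sum_ia_i\,\partial c(f,z_i)+2\lambda f
$$
for some $a\in[1-\rho,1]^m$. This means that $f=f_{Z,a}$, and Theorem~\ref{thm:gen} applies.

Each $\ell(\cdot,z)$ has closed convex sublevel sets, so it is weakly lower semicontinuous. Since $R_{reg}(\cdot,Z)$ is also coercive, its minimum is attained. For every fixed $f$,
$$
R(\hat f)\le R_{reg}(\hat f,Z)+G(\hat f)\le R_{reg}(f,Z)+G(f_Z)+\Gamma .
$$
Exchanging a training example with an independent test example shows that $\E G(f_Z)\le2\beta$. Taking expectations proves~\eqref{oracle}, and the last claim follows.
\epf

In the applications below, the only assumption on the kernel is Hypothesis~\ref{hK}.

\medskip\noindent
\textbf{Reweighted functional ridge regression.} Suppose that $\|y\|_\y\le C_y$, and put $\tau=C_y(1+\kappa/\sqrt\lambda)$. With $t=\|y-f(x)\|_\y$, let $c=\ell$ equal $t^2$ for $t\le\tau$ and $2\tau t-\tau^2$ for $t>\tau$. For $a\in[0,1]^m$, comparison with $f=0$ gives $\lambda\|f_{Z,a}\|^2\le C_y^2$. So all residuals of $f_{Z,a}$ are at most $\tau$. Since $c$ never exceeds the square loss and agrees with it at $f_{Z,a}$, this function is also the weighted ridge estimator. Thus~\eqref{new} holds for the square loss, with $C=2\tau$ and $M=\tau^2$, for any rule that selects the weights.

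\medskip\noindent
\textbf{Vector-valued SVR after data selection.} Let $c=\ell=(\|y-f(x)\|_\y-\epsilon)_+$ with $\|y\|_\y\le C_y$. Then $C=1$, and we may take $M=C_y+\kappa\sqrt{C_y/\lambda}$. Any subset of the examples may be discarded after inspection of the data. By Remark~\ref{rem:one}, the risk of the resulting function differs from its empirical risk on the \emph{full} sample by at most a constant times $(\kappa^2/\lambda+M)\sqrt{\ln(e/\delta)/m}$.

\medskip\noindent
\textbf{Robust functional regression.} Let $\ell=\Phi(\|y-f(x)\|_\y)$, where $\Phi:[0,\infty)\to[0,M]$ is nondecreasing and $C$-Lipschitz. This covers the Welsch, Tukey, truncated square and truncated $\epsilon$-insensitive losses. Hypothesis~\ref{hphi} holds with $\rho=1$, $c=C\|y-f(x)\|_\y$ and $\phi_z(t)=\Phi(t_+/C)$. With probability at least $1-\delta$, every stationary point satisfies
\begin{equation}\label{robust}
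|R(f)-R_{emp}(f,Z)|\le\alpha_4\Bigl(\frac{C^2\kappa^2}{\lambda}+M\Bigr)\sqrt{\frac{\ln(e/\delta)}m}.
\end{equation}
No moment of the output is required.

\section{Discussion and Examples}\label{sec:ex}

If $\sup_x\Tr K(x,x)$ is finite, the vector contraction inequality~\cite{Maurer16} gives uniform convergence on balls of $\h$, which already handles reweighting and nonconvex losses. Our results matter when the trace is large or infinite. We first check that the two usual arguments do not give Corollary~\ref{cor}.

\begin{example}
Failure of uniform convergence. This example is from~\cite{SSSS10}, written for a multiplication kernel. Let $\y=\ell_2$, $\x=\{0,1\}^{\mathbb N}$ and $K(x,x')y=(x_jx_j'y_j)_j$. The elements of $\h$ are the maps $x\mapsto(x_jw_j)_j$, with norm $\|w\|_{\ell_2}$. Let the output be $0$, and let the input have independent fair coordinates. Almost surely, some coordinate $j$ vanishes on the whole sample. For a robust loss with $\Phi(0)=0$, the $j$th basis vector $w$ then has empirical risk $0$ and risk $\Phi(1)/2$. The bound~\eqref{robust} nevertheless holds at all stationary points.
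\end{example}

In the remaining examples $K(x,x')=I$. The space $\h$ consists of the constant functions and is identified with $\y$, which is $\ell_2$ unless stated otherwise. The loss depends on $z$ through a finite-valued input. We have $C=\kappa=1$ and $\beta=1/(2m\lambda)$.

\begin{example}
Failure of uniform stability. Let $\y=\R$, $z\in\{-1,1\}$, $r=1/(8\lambda)$ and $\ell(f,z)=\min\{r,(r-zf)_+\}$. For odd $m$, the unique minimizer of $R_{reg}$ is $r$ times the majority sign. Replacing one example can therefore change the loss by $1/(8\lambda)$, however large $m$ is.
\end{example}

We turn to lower bounds. We use the Gilbert--Varshamov bound: for every $n$ there is a set $V_n\subset\{-1,1\}^n$ of at least $e^{n/8}$ points, any two of which differ in at least $n/4$ coordinates. The letters $e,e'$ with subscripts denote orthonormal vectors.

\begin{example}\label{ex:width}
Sharpness of Theorem~\ref{thm:width}. If $c(f,z_i)=-\la f,e_i\ra$, then $f_a=\beta\sum_ia_ie_i$. Hence $\W(F_B)=\beta|B|/\sqrt{2\pi}$ for every box $B$.

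The theorem does not follow from uniform stability. Identify $V_n$ with a subset of $\{0,1\}^n$, and consider the map
$$
a\longmapsto\beta\sum_{v\in V_n}\bigl(n/8-\|a-v\|_1\bigr)_+e_v .
$$
At most one term is nonzero at each $a$, so the map is $\beta$-Lipschitz for the $\ell_1$ norm. It thus satisfies the diameter bound on every box. Yet the image of $[0,1]^n$ contains $|V_n|$ orthogonal vectors of length $\beta n/8$, so its width is at least of order $\beta n^{3/2}$.
\end{example}

\begin{example}\label{ex:rho}
The exponent of $\rho$ in Theorem~\ref{thm:gen}. Let $\rho m\ge128$ and $\Lambda=\ln(e/\rho)$. We construct $c$, $\ell$ and $P$ satisfying Hypotheses~\ref{hc} and~\ref{hl} with
$$
M=\frac{\beta\sqrt{\rho m}}{640\,\Lambda^{1/4}},
$$
such that, with probability at least $1/2$, some $a\in[1-\rho,1]^m$ has $G(f_{Z,a})\ge M/2$. The weights will encode a checksum of the sample.

Let $n=\lfloor\rho m\sqrt\Lambda/128\rfloor$. Since $\rho\sqrt\Lambda\le1$, we have $1\le n\le m/128$. Take a multiple $N$ of $n$ in $[2m,3m]$, and divide $\{1,\dots,N\}$ into $n$ equal blocks. Let $z$ be uniform on this set and let $j(z)$ be its block. With $c(f,z)=-\la f,e_z+e'_{j(z)}\ra/\sqrt2$, we have
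$$
f_{Z,a}=\frac\beta{\sqrt2}\sum_ia_i\bigl(e_{z_i}+e'_{j(z_i)}\bigr).
$$
Put $d=n/(200\Lambda)$. Then $d\ge\rho m/(51200\sqrt\Lambda)$, which gives $\ln(eN/d)\le14\Lambda$. A Hamming ball of radius $d$ contains at most $(eN/d)^d\le e^{n/8}$ subsets of $\{1,\dots,N\}$. By greedy colouring, we can assign a word $v(A)\in V_n$ to each subset $A$ so that $v(A)\ne v(A')$ whenever $0<|A\triangle A'|\le d$.

Call a block full if it receives at least $m/(2n)$ examples, and call $Z$ good if at most $n/16$ blocks are not full. By Chebyshev's inequality, a block fails to be full with probability at most $4n/m\le1/32$. By Markov's inequality, $Z$ is good with probability at least $1/2$.

Let $Z$ be good, let $A$ be its set of values, and put $q=\rho m/(4n)$. As the weights range over $[1-\rho/2,1]$, their sum on a full block covers an interval of length at least $q$. Choose them so that, on each full block $j$, this sum is congruent to $v_j(A)q/4$ modulo $q$. Give weight $1$ to the other examples, and call the resulting solution $f^Z$.

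Consider two good samples with sets of values $A\ne A'$. If $|A\triangle A'|>d$, then $\|f^Z-f^{Z'}\|\ge\beta\sqrt{d/8}\ge M$, because all weights are at least $1/2$. Otherwise their words differ on at least $n/8$ blocks that are full for both samples. In that case $\|f^Z-f^{Z'}\|\ge\beta q\sqrt n/8\ge M$. Now define
$$
\ell(f,z)=\min\bigl\{M,\ \dist\bigl(f,\{f^{Z'}:Z'\text{ good},\ z\in Z'\}\bigr)\bigr\}.
$$
For good $Z$, the loss of $f^Z$ is $0$ on $A$ and $M$ outside $A$. Since $|A|\le N/2$, we get $G(f^Z)\ge M/2$.
\end{example}

In Example~\ref{ex:rho} the weights are adversarial and $\ell$ is unrelated to $c$. For $\rho=1$, the same rate occurs for exact minimizers, with one loss used for both training and testing. The random subsets of a code used below are adapted from Feldman~\cite{Feldman16}.

\begin{example}\label{ex:glob}
Sharpness of Corollary~\ref{cor} for $\rho=1$. Let $\lambda>0$ and let $m$ exceed an absolute constant. We construct a problem satisfying Hypotheses~\ref{hK}--\ref{hphi}, with $M=O(\beta\sqrt m)$, for which, with probability at least $1/2$, every global minimizer $f$ of $R_{reg}$ satisfies
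\begin{equation}\label{low}
G(f)\ge\alpha_5\,\beta\sqrt m\qquad\text{and}\qquad R(f)-R(0)\ge\alpha_5\,\beta\sqrt m .
\end{equation}

Put $k=\lfloor m/800^2\rfloor$, $r=1/(100\lambda k)$, $M=r\sqrt k$ and $q=k/(32m)$. Let $V=rV_k\subset\R^k\subset\ell_2$. Its points have norm $M$, and distinct points have inner product at most $M^2/2$. There are two equally likely types of example.
\begin{itemize}
\item A pair $(j,s)$, uniform on $\{1,\dots,k\}\times\{-1,1\}$. Here $c=(r-sf_j)_+$ and $\ell=\min\{c,r\}$.
\item A set $A\subset V$, containing each point independently with probability $q$. Here $c=\dist(f,\conv(\{0\}\cup(V\setminus A)))$ and $\ell=\min\{c,M\}$.
\end{itemize}
Let $\nu_{j,s}$ be the empirical frequency of $(j,s)$, and let $\eta=\sum_{j,s}|\nu_{j,s}-1/(4k)|$. Then $\E\eta\le\sqrt{k/m}\le1/800$, so $\eta\le1/200$ with probability at least $3/4$. Given the types of the examples, the points of $V$ avoid all sampled sets independently, each with probability at least $(1-q)^m\ge e^{-k/16}$. So some $v_0\in V$ avoids them all, except with probability at most $\exp(-e^{k/16})\le1/4$. Assume that both events hold.

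The losses at $(j,1)$ and $(j,-1)$ add up to $2r-\min\{|f_j|,r\}$. Since $\lambda M^2=r/100$,
$$
R_{reg}(v_0,Z)\le\frac r4+\frac r{200}+\frac r{100}.
$$
For any $f$, let $\bar f$ be its projection onto $\conv(\{0\}\cup V)$, and let $t=\|f-\bar f\|$. At least a fraction $0.49$ of the examples are of the second type, and $\sum_{j\le k}|f_j|\le\sqrt k\,\|f\|$. Therefore
$$
R_{reg}(f,Z)\ge\frac r4+\frac r4\Bigl(1-\frac{\|f\|}M\Bigr)_+-\frac r{200}+0.49\min\{t,M\}.
$$
If $f$ is a global minimizer, these two inequalities give $\|f\|\ge0.92M$ and $t\le M/24$. Hence $\|\bar f\|\ge0.87M$. Since $\bar f$ is a convex combination of $0$ and points of $V$, some $v\in V$ has $\la v,\bar f\ra\ge\|\bar f\|^2\ge0.75M^2$. It follows that $\la v,f\ra\ge0.7M^2$.

If a test set $A$ contains $v$, then $\la v,\cdot\ra\le M^2/2$ on $\conv(\{0\}\cup(V\setminus A))$, so $\ell(f,A)\ge M/5$. Thus $R(f)\ge qM/10$. On the other hand, $R_{emp}(f,Z)\le r$ and $R(0)=r/2$. As $qM$ is of order $\beta\sqrt m$ and $r$ is of order $\beta$, this proves~\eqref{low}.

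In this example the convex bound~\eqref{best} would be $O(\beta)$ at fixed confidence. It therefore fails by a factor of order $\sqrt m$ under Hypothesis~\ref{hphi}, while~\eqref{new} has the correct order.
\end{example}

\section{Conclusion}\label{sec:conc}

The assumptions that make multi-task kernel regression uniformly stable also bound the Gaussian width of its reweighted solutions, with the optimal order. This reduces the cost of data-dependent weights from $\beta\rho m$ to $\beta\sqrt{\rho m}$. It also extends generalization and consistency to nonconvex robust losses, for every bounded operator-valued kernel.

Two questions remain for small $\rho$. Theorem~\ref{thm:gen} and Example~\ref{ex:rho} differ by a factor $\ln^{1/4}(e/\rho)$. Also, we have not determined whether the exponent of $\rho$ is optimal under the additional Hypothesis~\ref{hphi}.

\begin{thebibliography}{99}

\bibitem{AAV18} Asadi, A.R., Abbe, E., Verd\'u, S.: Chaining mutual information and tightening generalization bounds. NeurIPS (2018)

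\bibitem{AK13} Audiffren, J., Kadri, H.: Stability of multi-task kernel regression algorithms. arXiv:1306.3905 (2013)

\bibitem{BE02} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2, 499--526 (2002)

\bibitem{BKZ20} Bousquet, O., Klochkov, Y., Zhivotovskiy, N.: Sharper bounds for uniformly stable algorithms. COLT (2020)

\bibitem{CDV07} Caponnetto, A., De Vito, E.: Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7 (2007)

\bibitem{Clarke83} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)

\bibitem{EM22} El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. arXiv:2109.00709 (2021)

\bibitem{Eldan20} Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields 176 (2020)

\bibitem{Feldman16} Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS (2016)

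\bibitem{FV19} Feldman, V., Vondr\'ak, J.: High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT (2019)

\bibitem{Foster19} Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., Sridharan, K.: Hypothesis set stability and generalization. NeurIPS (2019)

\bibitem{FK99} Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica 19 (1999)

\bibitem{HW77} Holland, P.W., Welsch, R.E.: Robust regression using iteratively reweighted least-squares. Commun. Stat. Theory Methods 6 (1977)

\bibitem{IESG26} Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552 (2026)

\bibitem{Kadri16} Kadri, H., Duflos, E., Preux, P., Canu, S., Rakotomamonjy, A., Audiffren, J.: Operator-valued kernels for learning from functional response data. J. Mach. Learn. Res. 17 (2016)

\bibitem{Laforgue20} Laforgue, P., Lambert, A., Brogat-Motte, L., d'Alch\'e-Buc, F.: Duality in RKHSs with infinite dimensional outputs: application to robust losses. ICML (2020)

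\bibitem{Maurer16} Maurer, A.: A vector-contraction inequality for Rademacher complexities. ALT (2016)

\bibitem{MP05} Micchelli, C.A., Pontil, M.: On learning vector-valued functions. Neural Comput. 17 (2005)

\bibitem{NN26a} Nguyen-Cung, T., Nguyen, B.T.: Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870 (2026)

\bibitem{NN26b} Nguyen-Cung, T., Nguyen, B.T.: Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677 (2026)

\bibitem{SSSS10} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11 (2010)

\bibitem{Tal87} Talagrand, M.: Regularity of Gaussian processes. Acta Math. 159 (1987)

\bibitem{Ver18} Vershynin, R.: High-Dimensional Probability, 1st edn. Cambridge University Press (2018)

\bibitem{Zadik26} Zadik, I.: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321 (2026)

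\bibitem{ZTL22} Zhou, R., Tian, C., Liu, T.: Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192 (2022)

\end{thebibliography}

\end{document}
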